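# Label optimal regret without a central learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online local learning, a learner is repeatedly shown two of $n$ items, labels them from a set of size $L$, and competes with the best fixed labeling. Awasthi, Charikar, Lai and Risteski showed that a semidefinite program achieves regret $O(\sqrt{nLT})$ in $T$ rounds. They also showed that polynomial time algorithms cannot improve the exponent of $L$ if planted clique is hard.

We ask what happens when the learner must be as local as the problem. In a *rating system*, each item carries its own state, and a round reads and changes only the states of its two items. We determine the optimal regret of such systems: it is $\Theta(\sqrt{nLT\log n})$, whenever this is below $T$ and both $L$ and $T/n$ are at most small powers of $n$. The upper bound is attained efficiently. The lower bound uses no complexity assumption, and it allows unlimited computation and $n^{0.99}$ bits per item. We also show that when disjoint pairs play simultaneously, a polynomial dependence on $L$ is unavoidable even for an all-powerful central learner.

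## 1 Introduction

Online local learning (Christiano, 2014) models prediction problems in which each outcome depends on the hidden properties of two items. In each round the learner receives distinct items $i,j\in[n]$ and outputs a distribution $\pi$ on $[L]^2$. The adversary then reveals a payoff table $P:[L]^2\to[-1,1]$. The regret is
$$\max_{\ell\in[L]^n}\ \sum_{\text{rounds}}\big(P(\ell_i,\ell_j)-\langle\pi,P\rangle\big).$$
Online max cut is a special case with $L=2$.

Exponential weights achieves regret $O(\sqrt{nT\log L})$ in exponential time. For constant $L$, Hazan, Kale and Shalev-Shwartz (2012) obtained $O(\sqrt{nT\log n})$ efficiently, and Christiano removed the logarithm. Awasthi, Charikar, Lai and Risteski (2015) proved that Christiano's algorithm has regret $O(\sqrt{nLT})$, and that regret $\sqrt{nL^{1-\Omega(1)}T}$ in polynomial time would refute the planted clique conjecture.

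All these learners maintain a global object, and one round can change their prediction on every pair. Rating systems such as Elo work differently. Each player has a rating, the prediction for a match uses two ratings, and only those two change afterwards. *Can online local learning be done this way, and with what regret?*

We group the rounds into $d$ days, with each item playing at most once a day. Our first result is a lower bound.

**Theorem 1** *(Informal).* A rating system with $n^{1-\Omega(1)}$ bits per item has regret $\Omega(\min\{T,\sqrt{nLT\log n}\})$, whatever its running time.

Larger ratings cannot restore the $\log L$ of exponential weights.

**Theorem 2** *(Informal).* For large $n$, any learner that sees each day's payoffs only at the end of the day has regret $\Omega(\min\{T,\sqrt{nL^{1/4}T\log n}\})$.

The first bound is tight up to a constant factor.

**Theorem 3** *(Informal).* A rating system with $\mathrm{poly}(d)$ bits per item and $\mathrm{poly}(d)$ time per round has regret $O(\sqrt{nLT\log(nLd)})$.

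Thus an efficient learner can give up all global coordination at the price of a factor $\sqrt{\log n}$, and this price is necessary. Moreover, for rating systems the factor $\sqrt L$ no longer rests on a conjecture. The planted clique reduction concerns a different class of learners, so neither lower bound implies the other. That reduction uses $L\ge n$ and $T\approx n^2$, whereas Theorem 1 starts at $L=2$, holds for any number of days, and loses nothing in the exponent.

### 1.1 Techniques

For Theorem 1 we hide a random labeling and track how well an item's label can be decoded from its rating. If ratings were independent Bayesian posteriors, a meeting would multiply this quantity by $1+O(1/L)$. This is the Kesten–Stigum calculation for belief propagation (see Decelle et al., 2011). Growth from $n^{-\Omega(1)}$ would then take $L\log n$ meetings.

Actual ratings are arbitrary strings, and after about $\log n$ meetings each can depend on all the labels. We reduce to the independent case by a regularity argument in the style of Trevisan, Tulsiani and Vadhan (2009). At any moment, the true labels can be replaced by independent samples from a decoder with a short description. There are few such decoders, so an induction can control all of them.

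For Theorem 3 we replace the matrix exponential of Hazan et al. by a time-ordered product of matrices, each touching two items. Such a product underlies Oja's algorithm, and it can fail to grow even when the sum of the updates has a large eigenvalue. We therefore evaluate it at several complex step sizes. This idea comes from the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel (2017), and we prove the finite version that we need. We combine it with regret matching (Hart and Mas-Colell, 2000), the second-order update of Cesa-Bianchi, Mansour and Stoltz (2007), and sketch switching (Ben-Eliezer et al., 2020).

### 1.2 Rating systems

A *season* has $d$ days, and the pairs presented on one day are disjoint. The learner knows $d$ and a bound $T\le nd/2$ on the number of rounds.

A *rating system of size $s$* gives each item a rating in $\{0,1\}^s$. An item's *state* is its name together with its rating, so states lie in $\Sigma=[n]\times\{0,1\}^s$. The prediction in a round is a function of the two states. The two new ratings are functions of the two states and the table $P$. These functions are arbitrary and may depend on the day. They and the initial ratings may also depend on a shared random string.

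Any sequence of rounds fixed in advance can be arranged as a season: assign each round to the first day after the previous rounds of its two items. Then $d$ is the length of the longest chain of dependent rounds.

**Earlier work.** Elo is online gradient descent for a convex model, and has low regret against that model (see Tang, Wang and Jin, 2025). For online PCA, Oja's algorithm with a fixed step can have linear regret (arXiv:2612.14446), while a random step gives nearly optimal regret against oblivious adversaries (arXiv:2612.21107). There the prediction is one globally normalized vector. Celentano, Montanari and Wu (2020) prove the optimality of message passing among first-order methods with a constant number of iterations. Jain et al. (2019) study bounded messages on trees. We know of no earlier bounds for rating systems in general online local learning.

## 2 Unconditional lower bounds on achievable regret

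We begin with the lower bounds. In this section $T=nd/2$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Ratings of sublinear size

**Theorem 1.** *There is an absolute constant $c_0>0$ with the following property. Let $\gamma\in(0,1)$, $n\ge n_0(\gamma)$, $2\le L\le n^{\gamma/20}$ and $d\ge1$. Every rating system of size $s\le n^{1-\gamma}$ has expected regret at least*
$$c_0\min\{T,\sqrt{\gamma\, nLT\ln n}\}$$
*on some fixed season. This remains true if all its rules can read $n^{1-\gamma}$ bits of advice computed from the entire season.*

We may assume that $n$ and $L$ are even, by ignoring one item and treating one label as a copy of another.

**The instance.** Name the labels $\pm1,\dots,\pm L/2$. A *random table* $B$ has independent uniform entries $B(a,b)\in\{\pm1\}$ for $a,b>0$, extended by $B(-a,b)=B(a,-b)=-B(a,b)$. Set
$$\tau=\min\{d,\lfloor\gamma L\ln n/400\rfloor\},\qquad k=\lfloor d/\tau\rfloor,\qquad \epsilon=\frac1{5\sqrt k},\qquad\delta=n^{-\gamma/5}.$$

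Draw a uniformly random labeling $x$. The season has $\tau$ phases of $k$ days, and any remaining days are empty. In each phase, order the items uniformly at random and pair consecutive items. Each pair $(i,j)$ draws a random table $B$ and plays on all $k$ days. Its payoff tables are $\xi_1B,\dots,\xi_kB$, where the $\xi_l$ are independent signs with mean $\epsilon B(x_i,x_j)$.

Call $Y=(B,\xi_1,\dots,\xi_k)$ the pair's *data*, and write $\mathbb P_{x_i,x_j}$ for its law. For $L=2$ this is an instance of online max cut.

Let $\Delta$ be the simplex of distributions on labels, $u$ its center, and $e_a$ its vertices. We score a guess $p\in\Delta$ for the label $a$ by
$$\mathrm{sc}(p,a)=\|e_a-u\|^2-\|e_a-p\|^2\in[-2,1].$$
If $a\sim p'$, then
$$\mathbb E\,\mathrm{sc}(p,a)=\|p'-u\|^2-\|p'-p\|^2.\tag{1}$$

The first lemma treats a single meeting of two items with independent labels.

**Lemma 1.** *Let $p,q\in\Delta$. Draw $a\sim p$ and $b\sim q$ independently, and then $Y\sim\mathbb P_{a,b}$.*

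1. *Every $\Delta$-valued function $f$ satisfies $\mathbb E\,\mathrm{sc}(f(Y),a)\le\|p-u\|^2+32\|p\|^2\|q-u\|^2$.*
2. *Every $[-1,1]$-valued function $h$ satisfies $\mathbb E[B(a,b)h(Y)]\le\frac14+2\|p-u\|\,\|q-u\|$.*

*Proof.* Put $\beta=B(a,b)$, $y_c=\sum_{b'}q_{b'}B(c,b')$ and $\bar y=\sum_cp_cy_c$. Independence of the entries of $B$ gives, for every label $c$,
$$\mathbb Ey_c^2=\sum_{b'>0}(q_{b'}-q_{-b'})^2\le2\|q-u\|^2,\qquad \mathbb E\bar y^2\le4\|p-u\|^2\|q-u\|^2.\tag2$$

For part 1, let $p'$ be the posterior of $a$ given $(B,\beta)$. The signs $\xi_l$ carry no further information. By (1), the expected score is at most
$$\mathbb E\|p'-u\|^2=\|p-u\|^2+\mathbb E\|p'-p\|^2.$$
The pair $(B,\beta)$ has density $Z=1+\beta\bar y$ with respect to the uniform law. Bayes' rule gives $p'-p=\beta\nu/Z$, where $\nu_c=p_c(y_c-\bar y)$.

If $Z\ge1/2$, then $Z\|p'-p\|^2\le2\|\nu\|^2$. If $Z<1/2$, then $Z\|p'-p\|^2\le1\le4\bar y^2$. Hence
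$$\mathbb E\|p'-p\|^2\le2\,\mathbb E\|\nu\|^2+4\,\mathbb E\bar y^2.$$
By (2) and convexity, $\mathbb E(y_c-\bar y)^2\le8\|q-u\|^2$. Since also $\|p-u\|\le\|p\|$, each of the two terms is at most $16\|p\|^2\|q-u\|^2$.

For part 2, fix $B$ and let $h_\pm$ be the mean of $h$ given $\beta=\pm1$. Then
$$\mathbb E[\beta h\mid B]=\tfrac12(h_+-h_-)+\tfrac{\bar y}2(h_++h_-).$$
The two laws of $(\xi_1,\dots,\xi_k)$ have relative entropy at most $3k\epsilon^2=3/25$. By Pinsker's inequality, the first term is at most $\sqrt{3/50}<1/4$. The second is at most $|\bar y|$, whose mean is bounded by (2). ∎

A *configuration* is a list of states and labels $(S_i,x_i)_{i\in[n]}$. A *decoder* is a map $g:\Sigma\to\Delta$. Let $I,J$ be independent uniform items. The *accuracy* and *confidence* of $g$ on a configuration are
$$A(g)=\mathbb E_I\,\mathrm{sc}(g(S_I),x_I),\qquad C(g)=\mathbb E_I\|g(S_I)-u\|^2.$$

The next lemma makes Lemma 1 applicable to an arbitrary configuration. Let
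$$M=(2L|\Sigma|+2)^{\lceil4L/\delta^2\rceil}.$$

**Lemma 2.** *For every function $F(S,a,S',b)\in[-2,2]$ there is a set $\mathcal G_F$ of at most $M$ decoders with the following property. For every configuration, some $g\in\mathcal G_F$ satisfies*
$$C(g)\le A(g)+2\delta\qquad\text{and}\qquad\mathbb EF(S_I,x_I,S_J,x_J)\le\mathbb EF(S_I,a,S_J,b)+2\delta,$$
*where $a\sim g(S_I)$ and $b\sim g(S_J)$ are drawn independently.*

*Proof.* We use *tests* $h:\Sigma\to\mathbb R^L$. Each state $S'$ and label $b$ define two tests,
$$h(S)_a=F(S,a,S',b)\qquad\text{and}\qquad h(S)_a=F(S',b,S,a).$$
One more test is $h=u-g$, where $g$ is the current decoder. Always $\|h(S)\|^2\le4L$. A test is *violated* if
$$\mathbb E_I\langle h(S_I),e_{x_I}-g(S_I)\rangle>\delta.$$

Start from $g\equiv u$. While some test $h$ is violated, replace $g$ by the pointwise projection of $g+\frac\delta{4L}h$ onto $\Delta$. Each step decreases $\mathbb E_I\|e_{x_I}-g(S_I)\|^2$ by at least $\delta^2/(4L)$. This quantity starts below $1$, so there are at most $4L/\delta^2$ steps. The final decoder is determined by the list of tests used. Let $\mathcal G_F$ contain the decoders given by all lists of at most this length.

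At the end no test is violated. The test $u-g$ gives
$$C(g)-A(g)=2\,\mathbb E_I\langle u-g(S_I),e_{x_I}-g(S_I)\rangle\le2\delta.$$
For each fixed $J$, a test of the first kind shows that replacing $x_I$ by $a$ decreases the mean of $F$ by at most $\delta$. For each fixed $(I,a)$, a test of the second kind shows the same for replacing $x_J$ by $b$. ∎

We also need a routine concentration bound, proved in Appendix A. Let $\rho=2\exp(-\delta^2n/5000)$.

**Lemma 3.** *Let $\phi(S,a,S',b,Y)\in[-2,2]$, and let $F(S,a,S',b)$ be its mean over $Y\sim\mathbb P_{a,b}$. Condition on the configuration at the start of a phase. With probability at least $1-\rho$, the average of $\phi$ over the pairs of that phase is at most $\mathbb EF(S_I,x_I,S_J,x_J)+\delta$.*

*Proof of Theorem 1.* Fix the random string and, for now, the advice. The states of a pair at the end of a phase are then fixed functions of its data and its states at the start.

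Write $A_t,C_t$ for accuracy and confidence after $t$ phases. Define
$$\omega_0=3\delta,\qquad\omega_{t+1}=(1+34/L)\,\omega_t+5\delta.$$
For $t\le\tau$ we have $\omega_t\le5(\tau+1)\delta n^{0.085\gamma}$. Thus $L\omega_t=O(n^{-0.015\gamma}\ln n)$, and $\omega_t\le1/(16L)$ for large $n$.

*Step 1: labels cannot be decoded.* We claim that for every fixed decoder $f$ and every $t\le\tau$,
$$\Pr[A_t(f)>\omega_t-2\delta]\le(M+1)^t\rho.\tag3$$
The initial states are independent of $x$, so the case $t=0$ follows from (1) and Hoeffding's inequality.

Assume (3) for $t$, and fix $f$. Let $\phi$ be the average of the scores that $f$ obtains on the two items of a pair at the end of phase $t+1$. Then $A_{t+1}(f)$ is the average of $\phi$ over the pairs. Let $F$ be as in Lemma 3.

The set $\mathcal G_F$ does not depend on the season. So, except with probability $\rho+M(M+1)^t\rho\le(M+1)^{t+1}\rho$, the conclusion of Lemma 3 holds and every $g\in\mathcal G_F$ has $A_t(g)\le\omega_t-2\delta$.

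On this event, take the decoder $g$ given by Lemma 2. Its confidence $c=C_t(g)$ is at most $\omega_t$. Apply Lemma 1(1) with $p=g(S_I)$ and $q=g(S_J)$, and symmetrically for the second item. Since $I,J$ are independent and $\|p\|^2=\|p-u\|^2+1/L$,
$$A_{t+1}(f)\le c+32(c+1/L)c+3\delta\le(1+34/L)\,\omega_t+3\delta=\omega_{t+1}-2\delta.$$
This proves (3).

*Step 2: payoffs cannot be predicted.* In a round with prediction $\pi$ and table $\xi B$, put $h=\langle\pi,B\rangle$ and $\beta=B(x_i,x_j)$. Repeat the argument of Step 1, now with $\phi$ equal to the average of $\beta h$ over a pair's $k$ rounds in phase $t+1$. By Lemma 1(2), the average of $\beta h$ over this phase is at most
$$\tfrac14+2\omega_t+3\delta\le\tfrac12,$$
except with probability $(M+1)^{t+1}\rho$.

We have $\tau\ln(M+1)=O(n^{1-\gamma/2}\ln n)$, whereas $\delta^2n=n^{1-2\gamma/5}$. So with probability $1-o(1)$, this bound holds for all phases and all advice strings at once.

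*Step 3: regret.* There are $T'=nk\tau/2$ rounds. The regret against $x$ is
$$\sum\xi(\beta-h)=\epsilon\sum(1-\beta h)+\sum(\xi-\epsilon\beta)(\beta-h).$$
The first term is always nonnegative. By Step 2, it is at least $\epsilon T'/2$ for all advice strings with probability $1-o(1)$.

For fixed advice, the second term is a martingale with increments bounded by $3$. By the maximal inequality for sub-Gaussian variables, its minimum over advice strings has mean at least $-O(\sqrt{T'n^{1-\gamma}})$. This is $o(\epsilon T')$ in absolute value, because $\epsilon T'=\sqrt{T'n\tau/50}$.

Since $k\tau\ge d/2$, the expected regret is at least $\epsilon T'/3\ge n\sqrt{\tau d}/43$, which has the claimed order. This holds for every random string, so averaging gives a fixed season with the same bound. ∎

### 2.2 Ratings of unlimited size

Call a learner *simultaneous* if it makes all of a day's predictions before seeing any of that day's payoffs. It may be centralized, with unlimited time and memory. Every rating system, of any size and without advice, is simultaneous.

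**Theorem 2.** *Let $L$ be sufficiently large, $n\ge2^L$ and $d\ge1$. Every simultaneous learner has expected regret $\Omega(\min\{T,\sqrt{nL^{1/4}T\ln n}\})$ on some fixed season.*

The adversary multiplies all of a day's tables by one random sign, so the learner earns nothing in expectation. The comparator encodes the signs in a labeling from which almost every pair can read the sign that it needs.

Such an encoding is a two-query locally decodable code over an alphabet of size $L$. Ours adapts the scheme of Dvir and Gopi (2016) to a set system of Frankl and Wilson (1981). Similar uses of two characteristics appear in Alon (1998) and Haviv (2018). The proof is in Appendix A.

## 3 A rating system with optimal regret

We now match Theorem 1. The adversary may be adaptive: it sees all predictions, but not the ratings.

**Theorem 3.** *There is a rating system of size $O(d^7)$ with expected regret at most $8\sqrt{nLT\ln(nLd)}$. Each round takes $\mathrm{poly}(d)$ arithmetic operations and one eigendecomposition of a $2L\times2L$ matrix.*

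Put $\Lambda=\ln(nLd)$. If $T\le16nL\Lambda$, any fixed prediction meets the bound. So assume $T>16nL\Lambda$, which implies $d>32L\Lambda$. Set
$$\eta=\sqrt{\frac{n\Lambda}{LT}},\qquad\kappa=\eta^2L,\qquad N=10d^2+1,\qquad r=\lceil60d^2\Lambda\rceil.$$
Then $1/d\le\eta\le1/(4L)$. Let $\mathcal Z$ consist of $N$ equally spaced points on the circle $|z|=e^{\kappa/2}$.

**Algorithm 1.** Let $G^1,\dots,G^d$ be $nL\times r$ matrices with independent uniform entries $\pm r^{-1/2}$. Their rows are indexed by item–label pairs. Item $i$ stores a complex $L\times r$ matrix $X_i^{\sigma,z}$ for each $\sigma\in[d]$ and $z\in\mathcal Z$. Initially this matrix consists of the item's rows of $G^\sigma$.

When $i$ meets $j$ on day $t$:

1. Compute $\widehat W=\frac1N\operatorname{Re}\sum_{z\in\mathcal Z}X_i^{t,z}(X_j^{t,z})^*$. Predict $\pi(a,b)\propto\max\{\widehat W_{ab},0\}$. If no entry is positive, predict any fixed pair.
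2. After seeing $P$, put
$$R_{ab}=\begin{cases}P(a,b)-\langle\pi,P\rangle&\text{if }\widehat W_{ab}>0,\\2&\text{otherwise,}\end{cases}\qquad H=\begin{pmatrix}0&R\\R^\top&0\end{pmatrix}.$$
3. Let $K=\lfloor\kappa^{-1}\ln(I+\eta H)\rfloor$, where the functions act on eigenvalues. For all $\sigma$ and $z$, update
$$\begin{pmatrix}X_i^{\sigma,z}\\X_j^{\sigma,z}\end{pmatrix}\leftarrow z^K\begin{pmatrix}X_i^{\sigma,z}\\X_j^{\sigma,z}\end{pmatrix},$$
and round every entry to $O(d)$ bits.

An item stores $dNLr=O(d^6)$ numbers, which gives the stated size and time.

The definition of $R$ ensures that
$$R_{ab}\ge P(a,b)-\langle\pi,P\rangle,\qquad|R_{ab}|\le2,\qquad\langle\widehat W,R\rangle\le0.\tag4$$
For the last inequality, the positive entries of $\widehat W$ contribute exactly zero, by the choice of $\pi$.

The operator norm of $\eta H$ is at most $2\eta L\le1/2$. For $|y|\le1/2$ we have $\ln(1+y)\ge y-y^2$ and $|\ln(1+y)|\le2|y|$. So $K$ has integer eigenvalues of absolute value at most $4/\eta+1\le5d$, and
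$$e^{\kappa K}\preceq I+\eta H,\qquad\kappa K\succeq\eta H-\eta^2H^2-\kappa I.\tag5$$

Let $H_t$ and $K_t$ be the $nL\times nL$ direct sums of these matrices over the pairs of day $t$, with zero blocks for idle items. Define
$$V_t(z)=z^{K_t}\cdots z^{K_1},\qquad W_t=\frac1N\operatorname{Re}\sum_{z\in\mathcal Z}V_t(z)V_t(z)^*,\qquad\Phi_t=\operatorname{tr}W_t,$$
with $V_0=I$. Up to rounding, $X_i^{\sigma,z}$ after day $t$ consists of item $i$'s rows of $V_t(z)G^\sigma$.

### 3.1 Bounding the regret by the potential

**Lemma 4.** *Every real unit vector $v$ satisfies $\kappa\sum_tv^\top K_tv\le\ln(N\Phi_d)$.*

*Proof.* The function $f(z)=v^\top V_d(z)v$ is a Laurent polynomial $\sum_lf_lz^l$ with $|l|\le5d^2$. It satisfies $f(1)=1$ and $f'(1)=\mu$, where $\mu=\sum_tv^\top K_tv$. On the unit circle $V_d(z)$ is unitary, so $|f|\le1$ there.

By Hadamard's three-circle theorem, $\psi(y)=\ln\max_{|z|=e^y}|f(z)|$ is convex. We have $\psi(0)=0$, and near zero $\psi(y)\ge\ln|f(e^y)|=\mu y+O(y^2)$. Convexity therefore gives $\psi(\kappa/2)\ge\mu\kappa/2$.

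By Cauchy–Schwarz and then Parseval's identity,
$$e^{\mu\kappa}\le\max_{|z|=e^{\kappa/2}}|f(z)|^2\le N\sum_l|f_l|^2e^{\kappa l}=\sum_{z\in\mathcal Z}|f(z)|^2\le N\Phi_d.\qquad∎$$

**Lemma 5.** *On every run, the regret is at most $\dfrac{n\ln(N\Phi_d)}{2\eta}+5\eta LT$.*

*Proof.* Fix a labeling $\ell$, and let $\chi\in\{0,1\}^{nL}$ be its indicator vector. In a round on $(i,j)$, the relevant part of $\chi$ is $\chi'=(e_a,e_b)$, where $a=\ell_i$ and $b=\ell_j$. Then
$$\chi'^\top H\chi'=2R_{ab},\qquad\|H\chi'\|^2=\|Re_b\|^2+\|R^\top e_a\|^2\le8L.$$
The second bound involves only one row and one column of $R$. This is why the regret depends on $\sqrt L$, although $H$ can have norm of order $L$.

By (5), $\kappa\,\chi'^\top K\chi'\ge2\eta R_{ab}-10\eta^2L$. Sum over the rounds and apply Lemma 4 to $\chi/\sqrt n$. The first inequality of (4) finishes the proof. ∎

### 3.2 Bounding the potential

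**Lemma 6.** *With probability at least $1-1/T$, the following holds in every round. If $i$ meets $j$ on day $t$, and $W=W_{t-1}$, then for all $a,b$,*
$$|\widehat W_{ab}-W_{ia,jb}|\le\frac{W_{ia,ia}+W_{jb,jb}+2}{2d}.$$

This follows from the Johnson–Lindenstrauss lemma, because $G^t$ influences no prediction before day $t$. The details are in Appendix A.

*Proof of Theorem 3.* Suppose that the event of Lemma 6 holds. For $z\in\mathcal Z$ we have $(z^{K_t})^*z^{K_t}=e^{\kappa K_t}$. So (5) gives
$$\Phi_t\le\Phi_{t-1}+\eta\langle W_{t-1},H_t\rangle.$$
By (4) and Lemma 6, the pair $(i,j)$ contributes to this inner product
$$2\sum_{a,b}W_{ia,jb}R_{ab}\le\frac{2L}d\Big(\sum_aW_{ia,ia}+\sum_bW_{jb,jb}+2L\Big).$$
The day's pairs are disjoint and $\eta L\le1/4$. Hence
$$\Phi_t+nL\le\Big(1+\frac1{2d}\Big)(\Phi_{t-1}+nL).$$
Since $\Phi_0=nL$, we obtain $\Phi_d\le3nL$, and therefore $\ln(N\Phi_d)\le3\Lambda$. Lemma 5 bounds the regret by $6.5\sqrt{nLT\Lambda}$. The failure event adds at most $2$ to its expectation. ∎

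Theorems 1 and 3 together answer our question.

**Corollary 1.** *Fix $\gamma\in(0,1)$. Let $2\le L\le n^{\gamma/20}$, $T=nd/2$ and $Cd^7\le s\le n^{1-\gamma}$, where $C$ is an absolute constant. The minimax regret of rating systems of size $s$ is*
$$\Theta_\gamma\big(\min\{T,\sqrt{nLT\log n}\}\big).$$
*This holds with or without a polynomial time requirement, and against oblivious or adaptive adversaries.*

## 4 Conclusion and open problems

Online local learning needs no central learner. Rating systems come within a factor $\sqrt{\log n}$ of the log-determinant algorithm's guarantee. In the range of Corollary 1, no amount of computation improves them by more than a constant factor.

Two gaps remain. First, our ratings grow with $d$, so the bounds match only when $d$ is a small power of $n$. We do not know whether the same regret is possible with ratings of size $\mathrm{poly}(L,\log n,\log d)$.

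Second, for general simultaneous learners, Theorems 2 and 3 place the factor under the square root between $L^{1/4}$ and $L$. Closing this gap is tied to two-query codes and private information retrieval. See Wehner and de Wolf (2005) for that connection, and arXiv:2612.15483 for recent constructions.

## A Relegated proofs

**Proof of Lemma 3.** Given the pairing, the $n/2$ values of $\phi$ are independent. By Hoeffding's inequality, their average exceeds the average of $F$ over the pairs by more than $\delta/3$ with probability at most $e^{-\delta^2n/144}$.

Transposing two items in the random order changes the average of $F$ by at most $16/n$. Expose the order one position at a time and apply Azuma's inequality. This average exceeds its mean by more than $\delta/3$ with probability at most $e^{-\delta^2n/4608}$.

That mean is $\mathbb E[F(S_I,x_I,S_J,x_J)\mid I\ne J]$. Removing the condition changes it by at most $4/n\le\delta/3$. ∎

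**Proof of Theorem 2.** Let $p$ be the largest prime with $2^{7p}\le L$, and put $m=7p$. By the prime number theorem, $2^m=L^{1-o(1)}$. We take the labels to be $\mathbb F_2^m$, treating any extra labels as copies.

*Two families of vectors.* Let $D=\binom m{p-1}$. For a set $U\subseteq[m]$ of size $2p-1$, let $u_U\in\mathbb F_2^m$ be its indicator vector. Let $v_U\in\mathbb F_p^D$ be the indicator vector of its subsets of size $p-1$. Then
$$\langle u_U,u_{U'}\rangle=|U\cap U'|\bmod2,\qquad\langle v_U,v_{U'}\rangle=\binom{|U\cap U'|}{p-1}\bmod p.$$
By Lucas' theorem, the second product is $1$ if $|U\cap U'|\in\{p-1,2p-1\}$ and is $0$ otherwise. Since $p-1$ is even, at least one product vanishes when $U\ne U'$. Both equal $1$ when $U=U'$.

Let $Q$ be the largest integer with $2p^{DQ}\le n$. Since $D\le L^{0.6}$ and $n\ge2^L$, we have $Q\ge1$, and hence $Q\ge\ln n/(3D\ln p)$.

For an index $e=(c,U)$ with $c\in[Q]$, let $u_e=u_U$. Let $v_e\in\mathbb F_p^{DQ}$ equal $v_U$ in block $c$ and zero elsewhere. Both properties above still hold. The binary entropies of $2/7$ and $1/7$ differ by more than $0.271$, so for large $L$ the number of indices is
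$$E=Q\binom m{2p-1}\ge\frac{L^{0.27}\ln n}{3\ln p}\ge L^{1/4}\ln n.$$

*The season.* Split the items into as many groups of size $2p^{DQ}$ as possible. These cover at least half of the items. Each group consists of a left and a right copy of $\mathbb F_p^{DQ}$.

Choose $\tau=\min\{d,E\}$ indices, and give each a phase of $k=\lfloor d/\tau\rfloor$ days. In phase $e$, the left item $y$ plays the right item $y+v_e$ of its group. Each day the adversary draws one fresh uniform sign $\xi$, and all pairs receive the table
$$P(a,b)=\xi\,(-1)^{\langle u_e,a+b\rangle}.$$
A simultaneous learner has expected payoff zero.

*The comparator.* Let $\Xi_e$ be the sum of the signs of phase $e$. Choose $w_e\in\mathbb F_2$ with $(-1)^{w_e}\Xi_e=|\Xi_e|$. For $\theta\in\mathbb F_p$, let $\mathrm{par}(\theta)\in\mathbb F_2$ be the parity of its representative in $\{0,\dots,p-1\}$. Give every copy of $y$ the label
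$$\ell(y)=\sum_ew_e\,\mathrm{par}(\langle y,v_e\rangle)\,u_e.$$

Consider $\langle u_e,\ell(y)+\ell(y+v_e)\rangle$. The term of any $e'\ne e$ vanishes, because $\langle u_e,u_{e'}\rangle=0$ or $\langle v_e,v_{e'}\rangle=0$. With $\theta=\langle y,v_e\rangle$, what remains is
$$w_e\big(\mathrm{par}(\theta)+\mathrm{par}(\theta+1)\big).$$
This equals $w_e$ if $\theta\ne p-1$, and $0$ otherwise. So a fraction $1-1/p\ge2/3$ of the pairs earn $|\Xi_e|$ in phase $e$. The others earn $\Xi_e$, which has mean zero.

There are at least $n/4$ pairs, and $\mathbb E|\Xi_e|\ge\sqrt{k/2}$ by Khintchine's inequality. The expected regret is therefore at least
$$\frac n6\,\tau\sqrt{k/2}\ge\frac n{12}\sqrt{\tau d}.$$
This has the claimed order, and averaging gives a fixed season. ∎

**Proof of Lemma 6.** Achlioptas (2003) proved the following. If $G$ has $r$ columns and independent uniform entries $\pm r^{-1/2}$, then for every real vector $y$ and every $\theta\in(0,1)$,
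$$\Pr\Big[\big|\|G^\top y\|^2-\|y\|^2\big|>\theta\|y\|^2\Big]\le2e^{-r\theta^2/12}.$$
Apply this to $y\pm y'$ with $\theta=1/d$. Except with probability $4e^{-5\Lambda}$,
$$|y^\top GG^\top y'-y^\top y'|\le\frac{\|y\|^2+\|y'\|^2}{2d}.\tag6$$

Everything played before day $t$ is determined by $G^1,\dots,G^{t-1}$ and the adversary's randomness. So the matrices $V_{t-1}(z)$ are independent of $G^t$. Apply (6) to the real parts, and separately to the imaginary parts, of every two rows of $V_{t-1}(z)$. Over all $t$ and $z$, the failure probability is at most $8dN(nL)^2e^{-5\Lambda}\le1/T$.

Add the two estimates and average over $z$. For exact arithmetic, this bounds the error by $(W_{ia,ia}+W_{jb,jb})/(2d)$.

It remains to account for rounding. The matrices $V_t$ are defined from the $H_t$ that actually occur, so rounding only perturbs the stored products $V_t(z)G^\sigma$. Each factor $z^{K_t}$ has operator norm at most $\sqrt{3/2}$, and $nLr\le2^{O(d)}$. Thus all stored entries are at most $2^{O(d)}$ in absolute value, and rounding errors are amplified by at most $2^{O(d)}$. Keeping a sufficiently large multiple of $d$ bits changes each entry of $\widehat W$ by at most $1/d$. ∎
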